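# Contraction without Variational Inequalities: A Short Proof of Convergence in Context-Ordinal MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Preference-based RL, social choice, maximal lotteries, dynamic programming, contraction mappings

## Summary

In a Context-Ordinal MDP, an agent selects actions by a discounted vote over their consequences. The main convergence theorem for this model (Anonymous, 2026, Theorem 2) states that voting by KL-regularized maximal lotteries gives a contraction on policies when the temperature exceeds $2\gamma/(1-\gamma)$. We prove it, with the same metric and constant, from one identity, the Cauchy–Schwarz inequality, and a count of the actions drawn before a ballot is cast.

## Contribution(s)

1. A short, self-contained proof of the contraction theorem, including convergence of the Q-learning update from any initial table.
   **Context:** The original proof relies on Pinsker's inequality, strongly monotone variational inequalities, a sensitivity theorem for saddle points, and a recursive estimate of the margins.
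2. As a by-product, a proof that the temperature needed to guarantee a unique fixed point has order $\gamma/\sqrt{1-\gamma}$.
   **Context:** The earlier sufficient condition has order $\gamma/(1-\gamma)$. The short proof does not depend on this result.

## Abstract

We give an elementary proof that ordinal dynamic programming with KL-regularized maximal lotteries is a contraction at temperatures $\tau>2\gamma/(1-\gamma)$. To compare two elections, we match the row player of each against the column player of the other. A single identity for these crossed matches shows that the voting rule is $1/\tau$-Lipschitz. The remaining factor, $2\gamma/(1-\gamma)$, is the expected number of actions drawn before a randomly timed ballot. In Hellinger distance, the same two steps give a smaller threshold, which is optimal up to a factor of $2\sqrt2$.

## 1 Introduction

Dynamic programming ordinarily adds rewards over time and maximizes the total. The Context-Ordinal MDP (CO-MDP) of Anonymous (2026), hereafter the *source paper*, collects ballots over time and applies a voting rule. Convergence then becomes delicate, because a change of policy alters the ballots and the voting rule may amplify that change. The source paper shows that enough regularization prevents amplification. Its proof takes the key estimate from the sensitivity theory of variational inequalities.

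This leads to our question: *How much of that theory does convergence require?*

It requires none. The key estimate follows in a few lines once we compare the right pair of distributions, and the dependence on the discount factor follows by counting. Section 3 contains the whole proof. Section 4 uses the same ideas to determine the correct order of the temperature threshold.

## 2 Preliminaries

Throughout, $\|\cdot\|_\infty$ is the largest absolute entry of an array, $\|\cdot\|_1$ is the sum of its absolute entries, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

### 2.1 Context-Ordinal MDPs

Fix finite state and action sets $\mathcal S,\mathcal A$, transition probabilities $P$, and a discount factor $\gamma\in[0,1)$. Policies form a complete metric space under

$$d(\pi,\sigma)=\max_s\|\pi(\cdot\mid s)-\sigma(\cdot\mid s)\|_1 .$$

A *context* $\mathbf x=(x_a)_{a\in\mathcal A}$ is a tuple of state-action pairs, one per timeline. The root context at $s$ is $\mathbf x_s=((s,a))_{a\in\mathcal A}$. Under $\pi$, the timelines advance independently, each drawing a state from $P$ and then an action from $\pi$. Write $X^a_t$ for timeline $a$ after $t$ steps, and $K_\pi$ for the one-step expectation operator on functions of contexts.

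Preferences are given by a margin $m(x,y)=-m(y,x)\in[-1,1]$, and a context casts the ballot $v(\mathbf x)[a,b]=m(x_a,x_b)$. For preferences over states, take $m(x,y)$ to be the expected margin between independent successors of $x$ and $y$. As in the source paper's proof (its Equation 6), the comparison of two timelines depends only on those two timelines. Appendix B.2 shows that the theorem is false without this convention.

Let $T$ be an independent random time with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$, so that $\mathbb E[T]=\gamma/(1-\gamma)$. The discounted margins are

$$Q^\pi(\mathbf x)[a,b]=\mathbb E_\pi\big[m(X^a_T,X^b_T)\mid X_0=\mathbf x\big]. \tag{1}$$

Thus $\|Q^\pi\|_\infty\le1$ and $Q^\pi=(1-\gamma)v+\gamma K_\pi Q^\pi$.

### 2.2 Regularized Maximal Lotteries

Fix $\tau>0$ and reference distributions $p_{\rm ref},q_{\rm ref}$, which may differ. The lottery $\nu_\tau(M)$ is the maximizing player's equilibrium strategy in the zero-sum game with payoff

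$$p^\top Mq-\tau\,\mathrm{KL}(p\,\|\,p_{\rm ref})+\tau\,\mathrm{KL}(q\,\|\,q_{\rm ref}).$$

Rows and columns of zero reference mass are never played, so we omit them. For fixed $q$, the payoff is a constant minus $\tau\,\mathrm{KL}(p\,\|\,\hat p)$, where $\hat p\propto p_{\rm ref}\,e^{Mq/\tau}$. The best response is therefore $\hat p$. The same holds for the other player with signs reversed, so the equilibria are exactly the solutions of

$$p\propto p_{\rm ref}\,e^{Mq/\tau},\qquad q\propto q_{\rm ref}\,e^{-M^\top p/\tau}. \tag{2}$$

The rule is well defined: Brouwer's theorem gives a solution, and Step 1 below, with $M=M'$, gives uniqueness.

The *ordinal dynamic programming operator* is $\Phi(\pi)(\cdot\mid s)=\nu_\tau(Q^\pi(\mathbf x_s))$. *Ordinal Q-learning* with step size $\alpha\in(0,1]$ is the source paper's expected update

$$Q_{k+1}=(1-\alpha)Q_k+\alpha\big((1-\gamma)v+\gamma K_{\pi_k}Q_k\big),\qquad \pi_k(\cdot\mid s)=\nu_\tau(Q_k(\mathbf x_s)). \tag{3}$$

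## 3 Convergence via Crossed Elections

### 3.1 Motivating Intuition: Swapping Opponents

Suppose two elections have equilibria $(p,q)$ and $(p',q')$. Let $p$ play against $q'$, and let $p'$ play against $q$. The divergence between these two matches turns out to depend on the payoff matrices only through their difference. If the matrices are close, the matches are close, and hence so are the row players $p$ and $p'$.

### 3.2 The Contraction Theorem

**Theorem 1 (Contraction; Theorem 2 of the source paper).** *Let $\kappa=\frac{2\gamma}{(1-\gamma)\tau}$. For all policies $\pi,\sigma$,*

$$d(\Phi(\pi),\Phi(\sigma))\le\kappa\,d(\pi,\sigma).$$

*If $\tau>\frac{2\gamma}{1-\gamma}$, then $\Phi$ has a unique fixed point $\pi^*$, and its iterates converge to $\pi^*$ from every policy. Under the same condition, (3) satisfies $Q_k\to Q^{\pi^*}$ and $\pi_k\to\pi^*$ geometrically, from every real table $Q_0$.*

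*Proof.*

**1. Crossing the Elections.** Let $(p,q)$ and $(p',q')$ solve (2) for arbitrary real matrices $M$ and $M'$. Put $D=M-M'$, and define two positive distributions on pairs of actions:

$$u(a,b)=p(a)\,q'(b),\qquad w(a,b)=p'(a)\,q(b).$$

By (2), for some constant $c$,

$$\tau\log\frac{u(a,b)}{w(a,b)}=(Mq-M'q')_a+(M^\top p-M'^\top p')_b+c .$$

With $C=p^\top Mq-p'^\top M'q'+c$, the right side has mean $\langle u,D\rangle+C$ under $u$ and mean $\langle w,D\rangle+C$ under $w$. Subtracting gives

$$\tau\,\langle u-w,\log(u/w)\rangle=\langle u-w,D\rangle. \tag{4}$$

For $\theta\in[0,1]$, the entries of $r_\theta=w+\theta(u-w)$ are positive and sum to one. Cauchy–Schwarz therefore gives $\|u-w\|_1^2\le\sum(u-w)^2/r_\theta$. Integrating over $\theta$ and using (4),

$$\tau\|u-w\|_1^2\le\tau\,\langle u-w,\log(u/w)\rangle\le\|u-w\|_1\|D\|_\infty .$$

Since $p-p'$ is the vector of row sums of $u-w$,

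$$\|\nu_\tau(M)-\nu_\tau(M')\|_1\le\|u-w\|_1\le\|M-M'\|_\infty/\tau. \tag{5}$$

**2. Counting the Draws.** Consider a process with an outcome in $[-1,1]$. Drawing one of its actions from $\sigma$ instead of $\pi$ changes the mean outcome by at most $d(\pi,\sigma)$. Indeed, given the past, the draw occurs at a known state $s$, and the change is $\sum_a(\sigma(a\mid s)-\pi(a\mid s))\,g(a)$, where $g(a)\in[-1,1]$ is the mean outcome after drawing $a$.

Given $T$, the outcome in (1) involves at most $2T$ draws. Switching them one at a time gives

$$\|Q^\pi-Q^\sigma\|_\infty\le\mathbb E[2T]\;d(\pi,\sigma)=\frac{2\gamma}{1-\gamma}\,d(\pi,\sigma).$$

By (5), $\Phi$ is $\kappa$-Lipschitz. When $\kappa<1$, Banach's theorem gives the unique fixed point and the convergence of the iterates.

**3. The Q-Learning Update.** Put $Q^*=Q^{\pi^*}$ and $e_k=\|Q_k-Q^*\|_\infty$. By (5), $d(\pi_k,\pi^*)\le e_k/\tau$. By (3),

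$$Q_{k+1}-Q^*=\big((1-\alpha)I+\alpha\gamma K_{\pi_k}\big)(Q_k-Q^*)+\alpha\gamma\,(K_{\pi_k}-K_{\pi^*})Q^* .$$

Each entry of $Q^*$ lies in $[-1,1]$ and depends on at most two timelines. The last term thus switches at most two draws, so its norm is at most $2\alpha\gamma e_k/\tau$. Hence

$$e_{k+1}\le\big(1-\alpha+\alpha\gamma+2\alpha\gamma/\tau\big)e_k=\big(1-\alpha(1-\gamma)(1-\kappa)\big)e_k. \qquad\square$$

### 3.3 Comparison with Earlier Arguments

Steps 1 and 2 replace the entire original proof. They keep its outline of two Lipschitz bounds followed by Banach's theorem, and simplify both bounds. The source paper reaches (5) by citing Pinsker's inequality, strong monotonicity, saddle-point sensitivity analysis, and a Jacobian bound. Step 1 proves it directly from (2). The source paper bounds the margins by inserting mixed terms, estimating three bilinear forms, and solving a recursion. Step 2 needs only $\mathbb E[2T]$. Step 3 is additional, since the original proof treats iteration of $\Phi$ and does not analyze (3) separately.

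The shortest alternative route to (5) that we know is Lemma 3 of Zhang et al. (2026). It constructs the saddle-point operator, derives strong monotonicity from the strong convexity of KL, and uses skew-symmetry to obtain $\|p-p'\|_1+\|q-q'\|_1\le2\|D\|_\infty/\tau$. Recovering the constant in (5) from this sum takes a further argument that $p=q$ and $p'=q'$, which uses equal references and skew-symmetric matrices. Crossing the players removes both the operator and the symmetry argument. It also covers the unequal references that the source paper allows.

## 4 The Square-Root Temperature Bound

Step 2 lets the effects of separate draws add up. In Hellinger distance, only their squares add. Define

$$h(p,p')=\|\sqrt p-\sqrt{p'}\|_2,\qquad d_H(\pi,\sigma)=\max_s h\big(\pi(\cdot\mid s),\sigma(\cdot\mid s)\big).$$

**Theorem 2 (Contraction at Lower Temperatures).** *The operator $\Phi$ is Lipschitz in $d_H$ with constant $\frac{\sqrt2\,\gamma}{\tau\sqrt{1-\gamma}}$. If $\tau>\frac{\sqrt2\,\gamma}{\sqrt{1-\gamma}}$, its iterates converge to a unique fixed point.*

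For $\gamma=0.99$, this lowers the sufficient temperature for iterating $\Phi$ from $198$ to about $14$. Only a constant factor remains to be gained.

**Theorem 3 (Failure of Uniqueness).** *Let $\gamma\in(0,1)$ and $0<\tau<\frac{\gamma}{2\sqrt{1-\gamma}}$. There is a finite two-action CO-MDP in which $\Phi$, with uniform references, has at least three fixed points.*

The proofs are in Appendices A and B.1.

## 5 Related Work

The model and the contraction theorem are due to Anonymous (2026), building on the context-ordinal games of Gemp et al. (2026). Maximal lotteries were studied by Fishburn (1984), and their KL-regularized form appears in Munos et al. (2024). Equations (2) describe a logit equilibrium (McKelvey & Palfrey, 1995). Contraction at high temperature also occurs in mean-field games (Cui & Koeppl, 2021).

Our ingredients have precedents. Pairing the logit equations of two games to compute a symmetrized KL divergence appears in Cen et al. (2021, proof of Lemma 6), and the same cancellation underlies Zhang et al. (2026). Our step is to write it as identity (4) between crossed products, which bounds each player separately with the required constant. The inequality $\|u-w\|_1^2\le\langle u-w,\log(u/w)\rangle$ is the symmetrized form of Pinsker's inequality (see Beck & Teboulle, 2003), and its Cauchy–Schwarz proof is folklore. Cen et al. (2022) apply it to product distributions in potential games.

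Reading discounting as a geometric horizon is classical (Puterman, 2014). Switching one draw at a time is the standard hybrid argument, related to the simulation lemma of Kearns & Singh (2002). Theorem 2 uses the multiplicativity of Hellinger affinity (Kakutani, 1948), and our counterexamples follow the familiar Curie–Weiss fixed-point argument.

## 6 Conclusion

The temperature bound has two elementary sources. Crossing two elections shows that the voting rule amplifies a change in margins by at most $1/\tau$, and a ballot depends on $2\gamma/(1-\gamma)$ policy draws on average. We leave open the exact constant in the square-root threshold.

## A Proof of Contraction at Lower Temperatures (Theorem 2)

The *affinity* of two distributions is $\sum\sqrt{uw}=1-h(u,w)^2/2$. It lies in $[0,1]$ and is multiplicative over products. Cauchy–Schwarz gives $\|u-w\|_1\le h(u,w)\,\|\sqrt u+\sqrt w\|_2\le2h(u,w)$.

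**1. Crossing the Elections.** Use the notation of Step 1 of Theorem 1. Entrywise,

$$4(\sqrt u-\sqrt w)^2=\Big(\int_0^1\frac{u-w}{\sqrt{r_\theta}}\,d\theta\Big)^2\le\int_0^1\frac{(u-w)^2}{r_\theta}\,d\theta=(u-w)\log\frac uw .$$

Identity (4) then gives $4\tau h(u,w)^2\le2h(u,w)\|D\|_\infty$. By multiplicativity of affinity,

$$h(p,p')\le h(u,w)\le\|D\|_\infty/(2\tau). \tag{6}$$

**2. Counting the Draws.** Let $\delta=d_H(\pi,\sigma)$. From any state-action pair, the laws of the next pair under $\pi$ and $\sigma$ have affinity at least $1-\delta^2/2$. Summing out the steps from last to first, the laws of two independent $t$-step timelines have affinity at least $(1-\delta^2/2)^{2t}\ge1-t\delta^2$. Their Hellinger distance is thus at most $\delta\sqrt{2t}$. The diagonal entries in (1) vanish, so

$$\|Q^\pi-Q^\sigma\|_\infty\le2\delta\,\mathbb E\sqrt{2T}\le2\delta\sqrt{\mathbb E[2T]\,\Pr(T\ge1)}=\frac{2\sqrt2\,\gamma}{\sqrt{1-\gamma}}\,\delta .$$

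Combining this with (6) gives the stated constant. The policy space is compact under $d_H$, so Banach's theorem applies. $\square$

## B Counterexamples

Let $S_n$ be a sum of $n$ independent signs of mean $z\in[-1,1]$. Put $f_n(z)=\mathbb E_z\operatorname{sgn}(S_n)$, where $\operatorname{sgn}(0)=0$. This is an odd polynomial. Differentiating the probability $\prod_i(1+z\xi_i)/2$ of a sign sequence $\xi$ at $z=0$, and using the standard formula for the mean absolute position of a simple random walk, gives

$$f_{2t}'(0)=\mathbb E_0|S_{2t}|=2t\binom{2t}{t}4^{-t}. \tag{7}$$

In both examples the references are uniform, and $\Phi$ acts on a family of policies $\pi_z$ by

$$z\longmapsto\tanh\big(c(z)/(2\tau)\big) \tag{8}$$

for an odd polynomial $c$. If $c'(0)>2\tau$, this map lies above the diagonal just to the right of $0$ and below it at $1$. It then has a positive fixed point, a negative one, and $0$.

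### B.1 The Majority Trap (Theorem 3)

Take $\mathcal A=\{\pm1\}$ and $\mathcal S=\{\pm1\}^L$, with the state recording the last $L$ actions. A state-action pair is a word of length $L+1$, oldest letter first, and a transition deletes the oldest letter. Set $m(x,x)=0$. If $x$ and $y$ first differ at position $j$, set

$$m(x,y)=x_j\operatorname{sgn}\Big(\sum_{i>j}(x_i+y_i)\Big).$$

This margin is skew-symmetric with values in $\{-1,0,1\}$, so it defines a weak ranking of each two-element context.

Let $\pi_z$ draw an action of mean $z$ at every state, and start from $\mathbf x_s$. For $t\le L$, the two words first differ at the root action, so the expected margin of $+1$ over $-1$ is $f_{2t}(z)$. For $t>L$, the words are independent and identically distributed, so the expected margin is zero. Hence, at every state,

$$M=Q^{\pi_z}(\mathbf x_s)=\begin{pmatrix}0&c(z)\\-c(z)&0\end{pmatrix},\qquad c(z)=(1-\gamma)\sum_{t=1}^{L}\gamma^tf_{2t}(z).$$

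The two entries of $Mq$ differ by $c(z)$ for every distribution $q$, so (2) yields (8). By (7) and the derivative of the series $\sum_t\binom{2t}{t}(\gamma/4)^t=(1-\gamma)^{-1/2}$,

$$\lim_{L\to\infty}c'(0)=\frac{\gamma}{\sqrt{1-\gamma}}>2\tau .$$

Any sufficiently large $L$ proves the theorem. $\square$

### B.2 Why Comparisons Must Be Pairwise

If other timelines may affect the comparison of two, then no temperature depending only on $\gamma\in(0,1)$ guarantees uniqueness.

Let $\mathcal S=\mathcal A$ have even size $n$, and let the next state equal the chosen action. Give half the actions the sign $\varepsilon(a)=1$ and the others $\varepsilon(a)=-1$. Rank the entries of a context $((s_i,a_i))_i$ by the score $\varepsilon(s_i)\operatorname{sgn}\big(\sum_j\varepsilon(a_j)\big)$, and let $\pi_z(a\mid s)=(1+z\varepsilon(a))/n$.

From a root context, all entries tie at time $0$. From time $2$ onward, the timelines are exchangeable and the expected margins vanish. Only time $1$ contributes, giving

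$$Q^{\pi_z}(\mathbf x_s)[a,b]=c(z)\,\frac{\varepsilon(a)-\varepsilon(b)}2,\qquad c(z)=\gamma(1-\gamma)f_n(z).$$

By (2), the elected lottery is proportional to $\exp\big(c(z)\varepsilon(a)/(2\tau)\big)$, which again yields (8). By (7), $c'(0)\to\infty$ as $n\to\infty$. For any fixed $\tau$, uniqueness therefore fails when $n$ is large.
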